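# Finite Length as the Criterion for a Cramér Distance on a Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

On an interval of length $L$, the Cramér distance is symmetric, has unbiased sample gradients, and lies between $w_1^2/L$ and $w_1$, where $w_1$ is the Wasserstein metric. We ask which other outcome spaces carry a loss with these properties. We show that a compact metric space does so exactly when it lies on a curve of finite length. The best $L$ is between $\frac13$ and $2$ times the spanning-tree length of the space, with no assumption on dimension, and the constant $2$ is optimal. The loss is the energy of a canonical electrical network. Its analysis rests on a sharp inequality: in the resistance metric of any network, a random spanning tree is on average at most twice as long as a minimum one. Finite length remains necessary for asymmetric losses that can be estimated without bias from a fixed number of samples. Finally, we show that on every compact subset of $\mathbb R^d$ the energy distance attains the best $L$, up to a factor depending only on $d$.

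## 1 Introduction

A loss for probabilistic prediction should take account of the distances between outcomes, and it should be possible to minimize it from samples. Bellemare et al. (2017) showed that the Wasserstein metric fails the second requirement, because its sample gradients are biased. For real-valued outcomes they recommended the Cramér distance
$$l_2^2(P,Q)=\int (F_P-F_Q)^2\,dx,$$
where $F_P$ and $F_Q$ are the distribution functions. In their experiments, models trained with this loss were also good in the Wasserstein sense.

One explanation is elementary. Since $w_1(P,Q)=\int|F_P-F_Q|\,dx$, on an interval of length $L$ we have
$$w_1(P,Q)^2/L\;\le\; l_2^2(P,Q)\;\le\; w_1(P,Q). \tag{1}$$
The right inequality is an equality for point masses, and the left one for distributions on the two endpoints. Both the loss and the proof of (1) use the order of the real line. Outcomes are often unordered: they may be angles, locations on a road map, or labels with a table of distances. Which metric spaces have a symmetric loss with unbiased sample gradients that satisfies (1), and what takes the place of $L$?

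The answer is the length of a shortest route through the space, up to universal constants. We first show that no such loss can do better (Section 3). We then construct one that matches the bound on every compact metric space (Section 4). Last, we show that in fixed Euclidean dimension the energy distance already matches it (Section 5).

## 2 Divergences on a Metric Space

This section fixes notation and states the properties that we require of a loss. All proofs are in the appendix.

### 2.1 Transport and Length

Let $(\mathcal X,\rho)$ be a compact metric space with at least two points. For a signed measure $v$ of total mass zero, put
$$\|v\|:=\sup\Big\{\int f\,dv: f\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich duality, $w_1(P,Q)=\|P-Q\|$ is the least cost of transporting $P$ to $Q$.

For a finite $V\subseteq\mathcal X$, let $\operatorname{mst}(V)$ be the length of a minimum spanning tree of $V$. The *length* of $\mathcal X$ is
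$$\ell(\mathcal X):=\sup_{V\subseteq \mathcal X\text{ finite}}\operatorname{mst}(V).$$
The name has a classical justification. If $\mathcal X$ is placed isometrically in a Banach space, the shortest curve containing it has length between $\ell(\mathcal X)$ and $2\ell(\mathcal X)$.

### 2.2 Properties of a Divergence

A *divergence* $\mathbf d$ assigns a nonnegative number to each pair of distributions and vanishes exactly on equal pairs. Let $\hat P_m$ be the empirical distribution of $m$ independent samples from $P$. We use the *unbiased sample gradients* property of Bellemare et al. (2017) in its integrated form, which needs no parametrization of $Q$: for all $P$ and $m$,
$$\mathbb E\,\mathbf d(\hat P_m,Q)-\mathbf d(P,Q)\ \text{ does not depend on }Q. \tag{U}$$
Our second property is the analogue of (1): for all $P$ and $Q$,
$$w_1(P,Q)^2/L\;\le\;\mathbf d(P,Q)\;\le\;w_1(P,Q). \tag{W$_L$}$$

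Together they give a guarantee for any model class $\mathcal Q$, whether or not it contains $P$. If $Q^*$ minimizes the expected sample loss over $\mathcal Q$, then it minimizes $\mathbf d(P,\cdot)$, and hence
$$w_1(P,Q^*)^2\le L\inf_{Q\in\mathcal Q}w_1(P,Q).$$

The *Cramér length* $\Lambda(\mathcal X)$ is the infimum of those $L$ for which some symmetric divergence has (U) and (W$_L$). It is infinite if there is no such $L$.

The candidates have a known form (see Savage, 1971; Waghmare and Ziegel, 2025).

**Proposition 1.** *If $\mathbf d$ is symmetric and has (U), then for finitely supported $P,Q$,*
$$\mathbf d(P,Q)=-\tfrac12\iint r\;d(P-Q)\,d(P-Q), \tag{2}$$
*where $r(x,y)=\mathbf d(\delta_x,\delta_y)$. Conversely, every divergence of the form (2), with $r$ continuous and symmetric, is symmetric and has (U).*

Our lower bound covers a larger class. Say that $\mathbf d$ has *degree at most $k$* if, on each finite set of outcomes, it is a polynomial of total degree at most $k$ in the probabilities. The divergences in Proposition 1 have degree two.

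More generally, suppose that a training loss uses $k$ independent samples in total from the data $P$ and the model $Q$. Suppose also that its expectation $G(P,Q)$ differs from $\mathbf d(P,Q)$ by a function of $P$ alone. Then $\mathbf d(P,Q)=G(P,Q)-G(P,P)$ has degree at most $k$.

## 3 Length as an Obstruction to Unbiased Losses

We first show that a long space forces a large $L$, and we measure how much additional samples can help.

**Theorem 1.** *Let $\mathbf d$ be a divergence on $\mathcal X$ with property (W$_L$).*

- **Symmetric losses.** *If $\mathbf d$ is symmetric and has (U), then $L\ge\ell(\mathcal X)/3$.*
- **Finitely many samples.** *If $\mathbf d$ has degree at most $k$, where $k\ge2$, then*
$$L\ge\frac{\ell(\mathcal X)}{3(k-1)^2}.$$
- **Optimal dependence on the degree.** *For each $k\ge3$, some space of length $(k-1)^2-1$ has a divergence of degree at most $k$ with property (W$_6$).*

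In particular, no divergence of finite degree on the square satisfies (1), whatever the value of $L$.

The obstruction is finer than dimension. Generation $i$ of the four-corner Cantor set consists of $4^i$ squares of side $4^{-i}$, so this set has covering numbers of the same order as an interval. The squares are at mutual distance at least $2\cdot4^{-i}$. A tree with a vertex in each square of generation $j$ therefore has at least $4^i-1$ edges of length at least $2\cdot4^{-i}$, for every $i\le j$. Its length grows at least linearly in $j$, and so the Cantor set has infinite Cramér length.

### Kernel and Wasserstein Comparisons in the Literature

Divergences of the form (2) are squared maximum mean discrepancies. Bottou et al. (2017) proved the upper inequality in (W$_L$) for energy distances. Reverse inequalities on $\mathbb R^d$ were obtained by Vayer and Gribonval (2023) for restricted model classes, and by Modeste and Dombry (2024) and Letrouit and Mérigot (2026) under moment bounds. The exponents under moment bounds deteriorate with $d$.

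The closest result we know for general metric spaces is due to Schölpple and Steinwart (2024, Theorem 12). Suppose that $\mathcal X$ is connected and that a reproducing kernel Hilbert space lies between its $\alpha$-Hölder and $\beta$-Hölder functions. They show that the $\delta$-packing numbers of $\mathcal X$ are then $O(\delta^{-2(\alpha-\beta)})$. Our question corresponds to $(\alpha,\beta)=(1,\frac12)$, where their bound already forces a connected space to have finite length. Their existence results for Hölder spaces come from Euclidean embedding theorems.

We prove existence for every space of finite length, remove connectedness, and determine the best constant within a factor of six. The Cantor set shows that packing numbers cannot give the general criterion. Appendix B states our result in their terms.

## 4 The Network Cramér Distance

We now construct a loss that matches Theorem 1. The construction replaces the order of the line by an electrical network fitted to the metric.

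### 4.1 Definition and Analysis

Let $V$ be a finite metric space, and give each pair $e=\{x,y\}$ a conductance $c_e\ge0$. The Laplacian $\Delta$ is the symmetric matrix with
$$f^\top\Delta f=\sum_{\{x,y\}}c_{xy}\big(f(x)-f(y)\big)^2.$$
If the network is connected, its effective resistances are $R(x,y)=(\delta_x-\delta_y)^\top\Delta^+(\delta_x-\delta_y)$, where $\Delta^+$ is the pseudoinverse. Write $Z(c)=\sum_T\prod_{e\in T}c_e$, the sum running over spanning trees. We choose $c$ to solve
$$\max_{c\ge0}\ \Big\{\log Z(c)-\sum_e c_e\rho_e\Big\}, \tag{3}$$
and define the *network Cramér distance* by
$$\mathbf d_V(P,Q):=(P-Q)^\top\Delta^+(P-Q).$$

The concave program (3) and its optimality conditions are known from Laplacian-constrained likelihood estimation (Egilmez et al., 2017; Röttger et al., 2023). For a given graph, Robertson et al. (2024) study electrical energy as a distance between distributions. Our contribution is the guarantee obtained when the graph is chosen by (3).

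**Theorem 2.** *Program (3) has a unique solution. Moreover:*

- **Finite spaces.** *$\mathbf d_V$ is symmetric and has (U) and (W$_L$) with $L=2\operatorname{mst}(V)$.*
- **Consistency.** *If $V\subset\mathbb R$, then $\mathbf d_V=l_2^2$. Multiplying $\rho$ by $a>0$ multiplies $\mathbf d_V$ by $a$.*
- **Compact spaces.** *If $\ell(\mathcal X)<\infty$, some divergence of the form (2), with $r$ continuous, has (W$_L$) with $L=2\ell(\mathcal X)$.*
- **Optimal constant.** *For every $\varepsilon>0$ there is a finite space with $\Lambda(\mathcal X)>(2-\varepsilon)\ell(\mathcal X)$.*

Theorems 1 and 2 answer the question of the introduction.

**Corollary 1.** *Every compact metric space satisfies*
$$\tfrac13\,\ell(\mathcal X)\;\le\;\Lambda(\mathcal X)\;\le\;2\,\ell(\mathcal X).$$

We outline the proof of the upper bound. The optimality conditions of (3) say that $R_e\le\rho_e$, with equality when $c_e>0$. The inequality gives $\mathbf d_V\le w_1$. The equality shows that every 1-Lipschitz function has energy at most $\sum_ec_eR_e^2$, so this sum is a valid $L$.

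Foster's identity $\sum_ec_eR_e=|V|-1$ bounds the sum by $(|V|-1)\operatorname{diam}V$. That bound diverges as the space is sampled more finely, even on an interval. The following inequality supplies the right one.

**Theorem 3.** *In every finite connected electrical network, and for every tree $S$ on its vertex set,*
$$\sum_e c_eR_e^2\;\le\;2\sum_{e\in S}R_e.$$
*The edges of $S$ need not have positive conductance. The constant $2$ is optimal.*

Draw a spanning tree with probability proportional to the product of its conductances. By Kirchhoff's formula it contains $e$ with probability $c_eR_e$ (see Lyons and Peres, 2016). Theorem 3 thus says that its expected length in the resistance metric is at most twice the minimum.

### 4.2 Comparison to Two Simpler Losses

A cycle shows why the network has to be fitted. Let $V$ be a cycle with $n\ge4$ unit edges, $n$ even, under the shortest-path metric.

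One could cut an edge and use the Cramér distance of the resulting path. This charges $n-1$ for confusing the two ends of the cut edge, although their Wasserstein distance is $1$. Alternatively, one could take $r=\rho$ in (2). The result is not a divergence, since it cannot distinguish the uniform distributions on two different antipodal pairs.

Program (3) puts conductance $(n-1)/n$ on each edge of the cycle and none elsewhere. Indeed, points at distance $j$ then have resistance $j(n-j)/(n-1)\le j$, with equality for $j=1$. The resulting loss has (W$_L$) with $L=\sum_ec_eR_e^2=n-1$.

## 5 The Energy Distance

In $\mathbb R^d$, the usual extension of the Cramér distance is the energy distance
$$\mathcal E(P,Q)=2\,\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|,$$
where $X,X'\sim P$ and $Y,Y'\sim Q$ are independent. It underlies the Cramér GAN of Bellemare et al. (2017). Its kernel makes no reference to the set on which the distributions live. Even so, it adapts to the length of that set.

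**Theorem 4.** *For each $d$ there is a constant $C_d$ such that, for every compact $\mathcal X\subset\mathbb R^d$ of finite length and all $P,Q$ on $\mathcal X$,*
$$\frac{w_1(P,Q)^2}{C_d\,\ell(\mathcal X)}\;\le\;\tfrac12\mathcal E(P,Q)\;\le\;w_1(P,Q).$$
*Any such constants satisfy $C_d\to\infty$ as $d\to\infty$.*

The exponents of (1) therefore persist on every curve of finite length in $\mathbb R^d$. The curve need not be smooth, and it may cross itself. By Theorem 1, no symmetric loss with (U), even one designed for $\mathcal X$, improves $L$ by more than a factor $3C_d$. In high dimension, however, the network distance can be better by an arbitrarily large factor.

## 6 Conclusion

The guarantees that the Cramér distance gives on an interval are available on exactly those compact spaces that have finite length. One concave program produces a suitable loss on any finite space, and in fixed Euclidean dimension the energy distance suffices.

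Two constants remain undetermined. The best lower constant in Corollary 1 lies in $[\frac13,\frac12]$: on $n$ points at mutual distance one, the length is $n-1$ and $\frac12\sum_x(P(x)-Q(x))^2$ has (W$_{n/2}$). We have also not found the growth rate of $C_d$. Our lower bounds make no claim about asymmetric divergences that do not have finite degree.

## A Proofs

### A.1 Properties of a Divergence

**Proof (Proposition 1).** Property (U) with $m=1$ gives a function $H$ such that
$$\mathbf d(P,Q)=\sum_xP(x)\,\mathbf d(\delta_x,Q)-H(P).$$
By symmetry and the same formula, $\mathbf d(\delta_x,Q)=\sum_yQ(y)r(x,y)-H(Q)$. Hence
$$\mathbf d(P,Q)=\iint r\,dP\,dQ-H(P)-H(Q).$$
Setting $Q=P$ gives $H(P)=\frac12\iint r\,dP\,dP$, which proves (2). For the converse, the only term of (2) involving both arguments is $\iint r\,dP\,dQ$, and it is linear in $P$. ∎

Let $q$ be a quadratic form on the zero-sum vectors over a finite set $V\subseteq\mathcal X$. Call $q$ *$L$-admissible* if
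$$q(\delta_x-\delta_y)\le\rho(x,y)\quad\text{for all }x,y,\qquad \|v\|^2\le L\,q(v)\quad\text{for all }v.$$

**Lemma 1.** *The function $q(P-Q)$ has (W$_L$) on $V$ if and only if $q$ is $L$-admissible.*

**Proof.** Every zero-sum vector is a multiple of some $P-Q$, so the two lower bounds on $q$ are equivalent. Either one makes $q$ nonnegative, hence convex. If $\gamma$ is an optimal coupling of $P$ and $Q$, then $P-Q=\int(\delta_x-\delta_y)\,d\gamma$. Jensen's inequality then shows that admissibility implies $q(P-Q)\le w_1(P,Q)$. The reverse implication is the case of point masses. ∎

### A.2 The Obstruction

For a set $T$ of even size, let $\mu(T)$ be the least length of a perfect matching of $T$. The next lemma is a form of the cut-packing bound of Iwata and Ravi (2013). We include a proof.

**Lemma 2.** *Every finite metric space $V$ has an even subset $T$ with $\mu(T)\ge\operatorname{mst}(V)/3$.*

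**Proof.** Let $n=|V|\ge2$. Run Kruskal's algorithm: starting from singletons, repeatedly merge two clusters at least distance from each other. The merge distances $h_1\le\dots\le h_{n-1}$ sum to $\operatorname{mst}(V)$, and the clusters form a binary tree with root $V$.

For a cluster $S\ne V$, let $b_S$ be the distance at which it is formed, with $b_S=0$ for singletons. Let $e_S$ be the distance at which it is absorbed, and put $y_S=(e_S-b_S)/2\ge0$. Each merge absorbs two clusters and forms one, so
$$\sum_Sy_S\ge\tfrac12\operatorname{mst}(V).$$
Suppose $x$ and $x'$ are first united at distance $h$. Then $h\le\rho(x,x')$. The clusters containing exactly one of them form two chains, and $y_S$ sums to $h/2$ along each chain. A perfect matching of $T$ has an edge leaving every $S$ for which $|S\cap T|$ is odd. Therefore
$$\mu(T)\ge\sum_{S:\,|S\cap T|\text{ odd}}y_S. \tag{4}$$

Label the clusters other than $V$ by nonzero elements of $\mathbb Z_2^2$, from the top down. The two children of $V$ receive the same label. The children of any other cluster receive the two labels different from their parent's, and these sum to the parent's label. The label of $S$ is then the sum of the labels of its points, and the labels of all points sum to zero.

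For each of the three nonzero linear maps $\lambda:\mathbb Z_2^2\to\mathbb Z_2$, let $T_\lambda$ be the set of points whose label is mapped to $1$. Each $T_\lambda$ has even size. Each cluster $S\neq V$ has odd intersection with exactly two of these sets. Summing (4) gives $\sum_\lambda\mu(T_\lambda)\ge2\sum_Sy_S\ge\operatorname{mst}(V)$. ∎

**Lemma 3.** *If $V$ has an $L$-admissible form, then $L\ge\operatorname{mst}(V)/3$.*

**Proof.** Take $T$ from Lemma 2 and a shortest perfect matching $\{x_i,y_i\}$ of $T$. With independent uniform signs $\sigma_i$, put $v=\sum_i\sigma_i(\delta_{x_i}-\delta_{y_i})$.

By Birkhoff's theorem, some optimal transport between the positive and negative parts of $v$ is a perfect matching of $T$. Thus $\|v\|\ge\mu(T)$ for all signs, as observed by Khan et al. (2020). The cross terms of $q(v)$ have mean zero, so
$$\mu(T)^2\le L\,\mathbb E\,q(v)=L\sum_iq(\delta_{x_i}-\delta_{y_i})\le L\,\mu(T).\qquad∎$$

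**Proof (Theorem 1).** **Symmetric losses.** Apply Proposition 1 and Lemmas 1 and 3 to each finite $V\subseteq\mathcal X$.

**Finitely many samples.** Fix a finite $V$ and let $P_0$ be uniform on it. For zero-sum vectors $a,b$, the polynomial $\mathbf d(P_0+a,P_0+b)$ is nonnegative near the origin and vanishes when $a=b$. It therefore has no constant or linear term, and its quadratic part is positive semidefinite and vanishes on the subspace $a=b$. The quadratic part thus equals $q(a-b)$ for a quadratic form $q$. Applying (W$_L$) to $P_0+tv$ and $P_0$, and letting $t\to0$, gives $\|v\|^2\le Lq(v)$.

For $x,y\in V$, consider
$$p(t)=\frac1t\,\mathbf d\big((1-t)P_0+t\delta_x,\ (1-t)P_0+t\delta_y\big).$$
This is a polynomial of degree at most $k-1$, and $p'(0)=q(\delta_x-\delta_y)$. By (W$_L$), its values on $[0,1]$ lie in $[0,\rho(x,y)]$.

Markov's inequality states that a polynomial of degree at most $j$ mapping $[0,1]$ into $[0,M]$ has derivative at most $j^2M$ there in absolute value. Hence $q(\delta_x-\delta_y)\le(k-1)^2\rho(x,y)$. The form $q/(k-1)^2$ is then $(k-1)^2L$-admissible, and Lemma 3 applies.

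**Optimal dependence on the degree.** Take $n=(k-1)^2$ points at mutual distance one. Then $\ell=n-1$ and $w_1(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. The Chebyshev polynomial $T_{k-1}$ is convex on $[1,\infty)$, with value $1$ and derivative $n$ at $1$. Thus $T_{k-1}(1+2/n)\ge3$. The function
$$u(s)=\frac{1-T_{k-1}(1-2s)/T_{k-1}(1+2/n)}{s+1/n}$$
is a polynomial of degree $k-2$, and $\frac12\le(s+1/n)u(s)\le\frac32$ on $[0,1]$. Put $s_x=(P(x)+Q(x))/2$ and
$$\mathbf d(P,Q)=\tfrac16\sum_x\big(P(x)-Q(x)\big)^2u(s_x).$$
Since $|P(x)-Q(x)|\le2s_x$, we have $\mathbf d\le w_1$. Since $\sum_x(s_x+1/n)=2$, Cauchy–Schwarz gives $\mathbf d\ge w_1^2/6$. ∎

### A.3 The Network Distance

We prove Theorem 3 first, since Theorem 2 depends on it.

**Proof (Theorem 3).** Write $J=\sum_ec_eR_e^2$. We use induction on the number of vertices, the case of one vertex being trivial.

Let $z$ be a leaf of $S$, and let $u$ be its neighbour in $S$. Put $\kappa=\sum_{y\ne z}c_{zy}>0$, and define a probability vector by $\pi(y)=c_{zy}/\kappa$ and $\pi(z)=0$.

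Eliminate $z$ by the star–mesh transformation, that is, by taking the Schur complement of $\Delta$. The new network has conductances $c_{xy}+\kappa\pi(x)\pi(y)$. It is connected, and the effective resistances between the remaining vertices are unchanged. If $J'$ is its value of $J$, and $Y,Y'$ are independent with law $\pi$, then
$$J-J'=\kappa\Big(\mathbb E\,R(z,Y)^2-\tfrac12\,\mathbb E\,R(Y,Y')^2\Big). \tag{5}$$

Give the zero-sum vectors the inner product $\langle a,b\rangle=a^\top\Delta^+b$, with norm $|\cdot|$. Then $R(x,y)=|\delta_x-\delta_y|^2$. Since $\Delta\delta_z=\kappa(\delta_z-\pi)$, we have
$$\langle\delta_z-\pi,a\rangle=a(z)/\kappa$$
for every zero-sum $a$. Thus $\delta_z-\pi$ has squared norm $1/\kappa$ and is orthogonal to $\delta_y-\pi$ for each $y\neq z$. It follows that
$$R(z,y)=1/\kappa+|\delta_y-\pi|^2\qquad(y\ne z). \tag{6}$$

The vectors $\xi=\delta_Y-\pi$ and $\xi'=\delta_{Y'}-\pi$ are independent and centred. With $s=\mathbb E|\xi|^2$, we obtain
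$$\begin{aligned}
\mathbb E\,R(z,Y)^2&=\kappa^{-2}+2s/\kappa+\mathbb E|\xi|^4,\\
\tfrac12\,\mathbb E\,R(Y,Y')^2&=\tfrac12\,\mathbb E|\xi-\xi'|^4=\mathbb E|\xi|^4+s^2+2\,\mathbb E\langle\xi,\xi'\rangle^2.
\end{aligned}$$
The fourth moments cancel in (5). Completing the square and using (6),
$$J-J'=\frac2\kappa-\kappa\Big(s-\frac1\kappa\Big)^2-2\kappa\,\mathbb E\langle\xi,\xi'\rangle^2\;\le\;\frac2\kappa\;\le\;2R(z,u).$$
The induction hypothesis, applied to the new network and the tree $S-z$, proves the inequality. Optimality of the constant is shown at the end of the next proof. ∎

**Proof (Theorem 2).** The objective in (3) is upper semicontinuous. It tends to $-\infty$ as $|c|\to\infty$, because $Z$ is a polynomial and every $\rho_e$ is positive. A maximizer therefore exists. It has $Z(c)>0$, so its network is connected.

By the matrix-tree theorem, $Z(c)$ is the determinant of $\Delta$ with one row and the corresponding column deleted. This matrix is an injective linear function of $c$, so strict concavity of $\log\det$ gives uniqueness. Differentiating the determinant gives $\partial\log Z/\partial c_e=R_e$. The maximizer is thus characterized by
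$$R_e\le\rho_e\ \text{ for all }e,\qquad R_e=\rho_e\ \text{ whenever }c_e>0. \tag{7}$$

**Finite spaces.** Put $q(v)=v^\top\Delta^+v$. On zero-sum vectors, $q(v)=-\frac12\sum_{x,y}R(x,y)v(x)v(y)$. Hence $\mathbf d_V$ has the form (2), and it is symmetric and has (U).

By (7), $q(\delta_x-\delta_y)\le\rho(x,y)$. Let $S$ be a minimum spanning tree for $\rho$, and let $f$ be 1-Lipschitz. Then (7) and Theorem 3 give
$$f^\top\Delta f\le\sum_ec_e\rho_e^2=\sum_ec_eR_e^2\le2\sum_{e\in S}R_e\le2\operatorname{mst}(V).$$
Cauchy–Schwarz gives $(f^\top v)^2\le(f^\top\Delta f)\,q(v)$ for zero-sum $v$. Thus $q$ is $2\operatorname{mst}(V)$-admissible, and Lemma 1 applies.

**Consistency.** For points $x_1<\dots<x_n$ on the line, give consecutive pairs the conductance $1/(x_{i+1}-x_i)$ and all other pairs conductance zero. Then $R=\rho$, so (7) holds. The current through the $i$th edge is $F_P(x_i)-F_Q(x_i)$, and the total energy is $l_2^2(P,Q)$. For the scaling claim, note that (7) is preserved when $(\rho,c)$ is replaced by $(a\rho,c/a)$.

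**Compact spaces.** Choose increasing finite sets $V_n$ with dense union $D$, and let $R_n\le\rho$ be the resistances of their fitted networks. Along a diagonal subsequence, $R_n$ converges on $D\times D$ to a function $r$. Since $\sqrt r$ is a pseudometric bounded by $\sqrt\rho$, the function $r$ extends continuously to $\mathcal X\times\mathcal X$.

Define $\mathbf d$ by (2). By the finite case, it satisfies (W$_L$) with $L=2\ell(\mathcal X)$ for distributions with finite support in $D$. Such distributions are weakly dense, and both $\mathbf d$ and $w_1$ are weakly continuous. The inequalities therefore hold for all $P,Q$.

**Optimal constant.** Fix $K\ge1$. Put $N=2\cdot K!$ and $s_j=j/K$, and let $\mathcal X=\{0,N^{-K},2N^{-K},\dots,1\}$. An interval of *level* $j$ is a subinterval of $[0,1]$ of the form $[iN^{-j},(i+1)N^{-j}]$. For $1\le j\le K$, join the endpoints of each such interval by an edge of length $s_jN^{-j}$. Let $\rho$ be the shortest-path metric. The edges of level $K$ give $\rho(x,y)\le|x-y|$, so $\ell(\mathcal X)\le1$.

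We assign a random slope $M_I\in\{\pm s_j\}$ to each interval $I$ of level $j$, starting with $M_{[0,1]}=0$. Given the slopes up to level $j-1$, treat each interval $B$ of that level independently. Choose uniformly a set of $N(1+M_B/s_j)/2$ of its $N$ children; this number is an integer. Give these children slope $s_j$, and the others slope $-s_j$. With $D_I=M_I-M_B$, the sums over the children of $B$ satisfy
$$\sum_ID_I=0,\qquad\sum_ID_IM_I=\sum_ID_I^2=N\tau_j,\qquad\text{where }\tau_j=s_j^2-s_{j-1}^2.$$

Let $f$ be continuous, with slope $M_I$ on each interval of level $K$. Its increment over an interval $I$ of level $j$ is $M_IN^{-j}$, so $f$ is 1-Lipschitz for $\rho$. For $I=[x,y]$ write $b_I=\delta_y-\delta_x$. For $B$ of level $j-1$, where $1\le j\le K$, put
$$v_B=\frac1{s_j}\sum_{I\text{ child of }B}D_Ib_I,$$
and let $v=\sum_Bv_B$. For every outcome,
$$\|v\|\ge\int f\,dv=\sum_{j=1}^K\frac{\tau_j}{s_j}=2-\frac1K\sum_{j=1}^K\frac1j=:A.$$

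Now let $q$ be any $L$-admissible form. Given the coarser levels, the vectors $v_B$ of one level are independent and centred. Hence $\mathbb Eq(v)=\sum_B\mathbb Eq(v_B)$. By exchangeability, each $D_I$ has conditional variance $\tau_j$, and distinct siblings have conditional covariance $-\tau_j/(N-1)$. Since $q\geq0$ and $q(b_I)\le s_jN^{-j}$,
$$\mathbb Eq(v_B)=\frac{\tau_j}{s_j^2}\cdot\frac{N\sum_Iq(b_I)-q(\sum_Ib_I)}{N-1}\le\frac N{N-1}\cdot\frac{\tau_j}{s_j}\,N^{1-j}.$$
There are $N^{j-1}$ intervals of level $j-1$, so $A^2\le L\,\mathbb Eq(v)\le LAN/(N-1)$. By Proposition 1 and Lemma 1, $\Lambda(\mathcal X)\ge(1-1/N)A$. This tends to $2$ as $K\to\infty$.

Finally, if Theorem 3 held with a constant $C<2$, the argument for finite spaces would give $\Lambda(\mathcal X)\le C$ in all these examples. The constant in Theorem 3 is therefore optimal too. ∎

### A.4 The Energy Distance

In this subsection $C$ denotes a constant that depends only on $d$ and may change between occurrences. We write $v=P-Q$ and $t_j=2^{-j}$. We use two published results.

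**Fourier formula** (Székely and Rizzo, 2013). There is a constant $c_d>0$ such that, for $P,Q$ with finite first moments,
$$\mathcal E(P,Q)=c_d\int_{\mathbb R^d}|\hat v(\omega)|^2|\omega|^{-d-1}\,d\omega.$$

**Travelling salesman theorem** (Jones, 1990; Okikiolu, 1992). Let $G\subset\mathbb R^{d+1}$ be compact and connected. For a dyadic cube $\square$, let $3\square$ be its concentric triple, and put
$$\beta(\square)=\frac1{\operatorname{side}(\square)}\ \inf_{\text{lines }\lambda}\ \sup_{p\in G\cap3\square}\operatorname{dist}(p,\lambda),$$
with $\beta(\square)=0$ if the intersection is empty. Then
$$\sum_\square\beta(\square)^2\operatorname{side}(\square)\le C\,\mathcal H^1(G), \tag{8}$$
where $\mathcal H^1$ is one-dimensional Hausdorff measure.

We will expand a Lipschitz function in differences of local affine approximations, in the spirit of Dorronsoro (1985). The next lemma bounds such expansions.

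**Lemma 4.** *For $j\ge0$, let $N_j\subset\mathbb R^d$ be finite and $t_j$-separated. For $z\in N_j$, let $g_{j,z}$ be smooth and supported in $B(z,2t_j)$, with*
$$|\partial^\alpha g_{j,z}|\le a_{j,z}\,t_j^{1-|\alpha|}\qquad\text{for }|\alpha|\le d+1.$$
*Then $g_j=\sum_zg_{j,z}$ satisfies*
$$\sum_j\Big|\int g_j\,dv\Big|\le C\Big(\sum_{j,z}a_{j,z}^2t_j\Big)^{1/2}\mathcal E(P,Q)^{1/2}.$$

**Proof.** The supports at one level have bounded overlap, so $\|\partial^\alpha g_j\|_{L^2}^2\le Ct_j^{d+2-2|\alpha|}\sum_za_{j,z}^2$. By Plancherel's theorem,
$$\int(1+t_j^2|\omega|^2)^{d+1}|\hat g_j(\omega)|^2\,d\omega\le Ct_j^{d+2}\sum_za_{j,z}^2.$$
Fourier inversion and Cauchy–Schwarz give
$$\Big|\int g_j\,dv\Big|\le C\Big(\sum_za_{j,z}^2t_j\Big)^{1/2}\bigg(\int\frac{t_j^{d+1}\,|\hat v(\omega)|^2}{(1+t_j^2|\omega|^2)^{d+1}}\,d\omega\bigg)^{1/2}.$$
Splitting the sum at $t_j|\omega|=1$ into two geometric series shows that
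$$\sum_j t_j^{d+1}(1+t_j^2|\omega|^2)^{-d-1}\le C|\omega|^{-d-1}.$$
Cauchy–Schwarz in $j$ and the Fourier formula finish the proof. ∎

**Proof (Theorem 4).** By weak continuity, we may suppose that $P,Q$ are supported on a finite $V\subseteq\mathcal X$ with $|V|\ge2$. The upper bound follows from convexity, as in Lemma 1. For the lower bound, we show that every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ satisfies
$$\Big(\int f\,dv\Big)^2\le C\operatorname{mst}(V)\,\mathcal E(P,Q). \tag{9}$$

Let $\Gamma$ be the union of the segments of a minimum spanning tree of $V$. Rescale so that $\operatorname{diam}\Gamma=2$, which gives $\operatorname{mst}(V)\ge2$. Subtract a constant so that $|f|\le2$ on $\Gamma$. We apply (8) to the graph $G=\{(x,f(x)):x\in\Gamma\}$, which is compact and connected, with $\mathcal H^1(G)\le\sqrt2\operatorname{mst}(V)$.

**Affine approximations.** For $j\ge0$, let $N_j$ be a maximal $t_j$-separated subset of $\Gamma$. Since $\Gamma$ is connected and has diameter $2$, for each $z\in N_j$ we can choose $y\in\Gamma$ with $|y-z|=t_j$. Define
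$$A_{j,z}(x)=f(z)+\big(f(y)-f(z)\big)\frac{(x-z)\cdot(y-z)}{t_j^2}.$$
This function is 1-Lipschitz. Let $\square_{j,z}$ be the dyadic cube of side $8t_j$ containing $(z,f(z))$, and put $b_{j,z}=8\beta(\square_{j,z})$. Each cube arises from at most $C$ pairs $(j,z)$, so (8) gives
$$\sum_{j,z}b_{j,z}^2t_j\le C\operatorname{mst}(V). \tag{10}$$

Let $z\in N_j$ and $z'\in N_{j+1}$ satisfy $|z-z'|\le3t_j$. Abbreviate $t=t_j$, $b=b_{j,z}$, $A=A_{j,z}$ and $A'=A_{j+1,z'}$. We claim that
$$|\nabla A'-\nabla A|\le Cb,\qquad|A'(z)-A(z)|\le Cbt. \tag{11}$$
The two left sides are at most $2$ and $6t$, so we may assume $b<1/100$.

Let $y$ and $y'$ be the points chosen for $z$ and $z'$. The four points of $G$ above $z,y,z',y'$ lie within $5t$ of $(z,f(z))$, and hence in $3\square_{j,z}$. They are therefore within $bt$ of a common line. Let $(u,w)\in\mathbb R^d\times\mathbb R$ be its unit direction.

Projecting the points above $z$ and $y$ onto this line gives $t\le\sqrt2\,t|u|+2bt$, so $|u|\ge2/3$. The line thus lies in the graph of an affine function $A^*$ whose gradient $wu/|u|^2$ has norm at most $3/2$. It follows that $|f-A^*|\le3bt$ at $z,y,z',y'$.

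The unit vector $e=(y-z)/t$ is within $2b$ of $\mathbb Ru$. Consequently
$$|\nabla A-(\nabla A^*\cdot e)e|\le6b,\qquad|(\nabla A^*\cdot e)e-\nabla A^*|\le3b,$$
and so $|\nabla A-\nabla A^*|\le9b$. The same argument with $|y'-z'|=t/2$ gives $|\nabla A'-\nabla A^*|\le18b$. Also $|A-A^*|\le3bt$ at $z$, and $|A'-A^*|\le3bt$ at $z'$. These bounds prove (11).

**Expansion of $f$.** Fix a smooth $\eta:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. Put $\eta_{j,z}(x)=\eta((x-z)/t_j)$. Order each $N_j$ and set
$$\varphi_{j,z}=\eta_{j,z}\prod_{\tilde z\in N_j,\ \tilde z<z}(1-\eta_{j,\tilde z}).$$
These functions are nonnegative, and $\sum_z\varphi_{j,z}=1$ on $\Gamma$. By bounded overlap, $|\partial^\alpha\varphi_{j,z}|\le Ct_j^{-|\alpha|}$ for $|\alpha|\le d+1$.

Let $f_j=\sum_z\varphi_{j,z}A_{j,z}$. On $\Gamma$ we have $|f_j-f|\le4t_j$ and $f_{j+1}-f_j=\sum_{z\in N_j}g_{j,z}$, where
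$$g_{j,z}=\varphi_{j,z}\sum_{z'\in N_{j+1}}\varphi_{j+1,z'}\,\big(A_{j+1,z'}-A_{j,z}\big).$$
Only points $z'$ with $|z-z'|\le3t_j$ contribute, and there are at most $C$ of them. By (11), Lemma 4 applies with $a_{j,z}=Cb_{j,z}$. Together with (10), it gives
$$\Big|\int(f-f_0)\,dv\Big|\le C\operatorname{mst}(V)^{1/2}\,\mathcal E(P,Q)^{1/2}.$$
Lemma 4 also applies to the at most $C$ summands of $f_0$, with $a_{0,z}\le C$. This gives $|\int f_0\,dv|\le C\,\mathcal E(P,Q)^{1/2}$. Since $\operatorname{mst}(V)\ge2$, inequality (9) follows.

**Dependence on the dimension.** Let $\mathcal X=\{0,1\}^d$. It has a Hamiltonian path with unit edges, so $\ell(\mathcal X)\le2^d$. The parity vector $v(x)=(-1)^{x_1+\dots+x_d}$ has $\|v\|\ge2^{d-1}$. From the identity
$$|x|=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-s|x|^2}\big)s^{-3/2}\,ds$$
we obtain
$$-\tfrac12\sum_{x,y}|x-y|\,v(x)v(y)=2^d\varepsilon_d,\qquad\varepsilon_d:=\frac1{4\sqrt\pi}\int_0^\infty(1-e^{-s})^ds^{-3/2}\,ds.$$
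Lemma 1 forces $C_d\ge1/(4\varepsilon_d)$, and $\varepsilon_d\to0$ by dominated convergence. ∎

## B Relation of the Cramér Length to Reproducing Kernel Hilbert Spaces

Let $C^\alpha(\mathcal X)$ be the space of $\alpha$-Hölder functions, so that $\alpha=1$ gives the Lipschitz functions. For compact spaces, our results settle the question of Schölpple and Steinwart (2024) along the line $\beta=\alpha/2$.

**Corollary 2.** *Let $0<\alpha\le1$. There is a reproducing kernel Hilbert space $H$ with*
$$C^\alpha(\mathcal X)\subseteq H\subseteq C^{\alpha/2}(\mathcal X)$$
*if and only if the metric space $(\mathcal X,\rho^\alpha)$ has finite length.*

**Proof.** Replacing $\rho$ by $\rho^\alpha$, we may take $\alpha=1$.

Suppose $H$ exists. Both inclusions are continuous by the closed graph theorem. For a finitely supported zero-sum $v$, let $q(v)$ be the squared norm of the functional $h\mapsto\int h\,dv$ on $H$. This is a quadratic form. The two inclusions give constants $a,b>0$ with $q(\delta_x-\delta_y)\le a\rho(x,y)$ and $\|v\|^2\le b\,q(v)$. Lemma 3, applied to $q/a$, gives $\ell(\mathcal X)\le3ab$.

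Conversely, suppose $\ell(\mathcal X)<\infty$. Take $r$ from the proof of Theorem 2, and put $q(v)=-\frac12\iint r\,dv\,dv$. Fix $o\in\mathcal X$ and define
$$K(x,y)=1+\tfrac12\big(r(x,o)+r(y,o)-r(x,y)\big).$$
For a finitely supported signed measure $\nu$ of mass $m$,
$$\iint K\,d\nu\,d\nu=m^2+q(\nu-m\delta_o)\ge0.$$
Thus $K$ is the reproducing kernel of a Hilbert space $H$. Since $\|K(x,\cdot)-K(y,\cdot)\|_H^2=r(x,y)\le\rho(x,y)$, every element of $H$ is $\frac12$-Hölder.

If $f$ is 1-Lipschitz, then
$$\Big|\int f\,d\nu\Big|\le|m f(o)|+\sqrt{2\ell(\mathcal X)\,q(\nu-m\delta_o)}\le\sqrt{f(o)^2+2\ell(\mathcal X)}\;\Big\|\int K(x,\cdot)\,d\nu(x)\Big\|_H.$$
The Riesz representation theorem now shows that $f\in H$. ∎
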